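# A Short Pathwise Proof of the Terminal Condition for the Jump Ornstein–Uhlenbeck Bridge and Its Self-exciting Extension

Claude

*Autonomous unpublished manuscript*

*Abstract*— Yoshioka and Yamazaki derived a subordinator-driven Ornstein–Uhlenbeck bridge from an energy-optimal control problem. Their main result is that both the bridge and its mean converge to a prescribed target at the terminal time. We prove this by dominated convergence, applied to one path at a time. The proof evaluates no integral, uses no martingale theory, and needs only the first moment of the jumps. It also closes a gap in the original proof of almost sure convergence. One further estimate gives the terminal condition for the self-exciting bridge, at every strength of excitation.

## I. Introduction

### A. Study Background

A stochastic bridge is a process that reaches a given value at a given time. One way to obtain it is to penalize the terminal error in a linear-quadratic (LQ) control problem and let the penalty grow without bound. Chen and Georgiou [1] did this for Gaussian linear systems. Yoshioka and Yamazaki [2] did it for an Ornstein–Uhlenbeck (OU) process driven by a subordinator, with streamflow regulation in view. The limiting feedback is singular at the terminal time, so one has to prove that the controlled process arrives at its target.

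The proof in [2] has two stages. Convergence of the mean (Proposition 1 there) is obtained by evaluating three singular integrals in closed form and finding their asymptotics. Almost sure (a.s.) convergence (Proposition 2 there) is then approached through the Itô isometry and martingale convergence. The last step has a gap, described in Remark 2 below.

For Brownian noise, the corresponding question is well understood. Barczy and Kern [3], [4] use a strong law for continuous martingales. The simplest earlier method known to us is that of Hildebrandt and Rœlly [5, Proposition 2.2], who credit it to Li [6]. After solving the equation, they integrate the stochastic integral by parts, split the result into three terms at an auxiliary time, and use the uniform continuity of the driving martingale. Recent work on bridges in river environments, such as [7], also concerns diffusions. We know of no later proof written for the jump bridge of [2].

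### B. Objective and Contribution

Our objective is a simpler proof of Propositions 1 and 2 of [2]. We make two changes of viewpoint.

1. We center the bridge at its target instead of its mean. The singular parts of the forcing then cancel, and what remains is a weighted average of two constants.
2. We leave the jumps uncompensated. Each path of the subordinator is then a finite measure on the time interval.

The distance to the target becomes an integral, against a finite measure, of a bounded kernel that tends to zero. Dominated convergence gives the limit of the paths, and a second application gives the limit of the mean. This removes the closed-form integrals and the variance estimate of [2], the strong law of [3], [4], and the second integration by parts and three-term estimate of [5]. We also prove the terminal condition for the self-exciting (SE) bridge, which [2] checked by simulation.

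The tools are classical. The hyperbolic-sine kernel is that of the Gaussian OU bridge [3], [4], and the dominated convergence step is the familiar proof of Kronecker's lemma for absolutely convergent series. Our contribution is the reduction of the problem to that step.

## II. Ornstein–Uhlenbeck Bridge

### A. Ornstein–Uhlenbeck Process

Let $N$ be a Poisson random measure with intensity $v(dz)\,dt$, where $v$ is a Lévy measure on $(0,\infty)$, and put $M_k:=\int_0^\infty z^k\,v(dz)$. We assume $M_1<\infty$. The further assumption $M_2<\infty$ of [2] is not needed for the OU bridge. The subordinator

$$L_t:=\int_0^t\!\int_0^\infty z\,N(dz,ds) \tag{1}$$

has nondecreasing càdlàg paths and $\mathbb E[L_1]=M_1$. In particular, $L_1<\infty$ a.s. The OU process with reversion rate $r>0$ solves $dX_t=-rX_t\,dt+dL_t$ with $X_0=x_0\in\mathbb R$.

### B. Linear-Quadratic Control Problem

Fix a target $\hat x\in\mathbb R$ and, as in [2], take the terminal time to be $1$. A control $u_t$ is added to the drift at the cost

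$$\mathbb E\Big[\frac F2(X_1-\hat x)^2+\frac12\int_0^1u_s^2\,ds\Big].$$

The feedback obtained in [2, (15)–(16)] as $F\to\infty$ is $-(A_tx+B_t)$, where, with $\theta:=r(1-t)$,

$$A_t=\frac{2r}{e^{2\theta}-1},\qquad B_t=\frac{-r\hat x+M_1(1-e^{-\theta})}{\sinh\theta}. \tag{2}$$

The OU bridge is defined by $X_0^*=x_0$ and

$$dX_t^*=\big(-(r+A_t)X_t^*-B_t\big)\,dt+dL_t,\qquad 0\le t<1. \tag{3}$$

This is equation (17) of [2], where $dL_t$ is written as $M_1\,dt$ plus a compensated jump integral. The coefficients are continuous on $[0,1)$, so the linear equation (3) has a unique càdlàg solution for each path of $L$. Only the definition (2)–(3) is used below. The control problem serves as its motivation.

## III. Analysis of the Stochastic Bridge

We treat the paths first and deduce the convergence of the mean from them. Throughout, $Z_t:=X_t^*-\hat x$, and integrals against $dL$ are ordinary Lebesgue–Stieltjes integrals.

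### A. Pathwise Convergence

**Proposition 1** *On every path with $L_1<\infty$, and hence a.s.,*

$$\lim_{t\to1-}X_t^*=\hat x .$$

**Proof**

Put $h_t:=\sinh(r(1-t))$. By (2), $r+A_t=r\coth\theta=-h_t'/h_t$. Thus (3) reads $dZ_t=(h_t'/h_t)Z_t\,dt+dL_t-g_t\,dt$, where

$$g_t:=(r+A_t)\hat x+B_t=r\hat x\,\frac{\cosh\theta-1}{\sinh\theta}+M_1\,\frac{1-e^{-\theta}}{\sinh\theta}. \tag{4}$$

The two fractions are nonnegative and sum to one, so $|g_t|\le c:=\max\{r|\hat x|,M_1\}$. The product rule gives $d(Z_t/h_t)=(dL_t-g_t\,dt)/h_t$, that is,

$$Z_t=\frac{h_t}{h_0}Z_0+\int_{(0,1)}\mathbf 1_{\{s\le t\}}\frac{h_t}{h_s}\,(dL_s-g_s\,ds). \tag{5}$$

As $t\to1-$, $h_t$ decreases to $0$. Hence the first term tends to $0$, while the integrand lies in $[0,1]$ and tends to $0$ for each fixed $s<1$. The signed measure $dL_s-g_s\,ds$ has total variation at most $L_1+c<\infty$. By dominated convergence, $Z_t\to0$. □

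### B. Convergence of the Expectation

**Proposition 2** *We have $\mathbb E|X_t^*-\hat x|\to0$ as $t\to1-$. In particular,*

$$\lim_{t\to1-}\mathbb E[X_t^*]=\hat x .$$

*If $M_2<\infty$, then also $\mathbb E[(X_t^*-\hat x)^2]\to0$.*

**Proof**

By (5),

$$|Z_t|\le|Z_0|+c+L_t\le|Z_0|+c+L_1 . \tag{6}$$

The right side is integrable. It is square integrable if $M_2<\infty$, since $\mathbb E[L_1^2]=M_2+M_1^2$. Proposition 1 and dominated convergence give the claims. □

This completes the proof of the main result of [2]. Nothing in the rest of the paper is needed for it.

**Remark 1** An explicit mean is still available. With $\mu:=M_1/r$,

$$\mathbb E[X_t^*]=\mu+(x_0-\mu)\frac{\sinh(r(1-t))}{\sinh r}+(\hat x-\mu)\frac{\sinh(rt)}{\sinh r}. \tag{7}$$

Indeed, by (6) we may take expectations in (3). Then $y_t:=\mathbb E[X_t^*]-\mu$ satisfies $y_t'\sinh\theta+ry_t\cosh\theta=r(\hat x-\mu)$ with $y_0=x_0-\mu$. The addition formula for $\sinh(rt+\theta)=\sinh r$ shows that (7) gives its solution.

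**Remark 2** In [2], the fluctuation $Y_t=X_t^*-\mathbb E[X_t^*]$ is shown to satisfy $\mathbb E[Y_t^2]\to0$, and the martingale convergence theorem is then applied to $Y$. However, (5) gives

$$Y_t=h_t\int_{(0,t]}h_s^{-1}(dL_s-M_1\,ds).$$

In the filtration $(\mathcal F_t)$ of $L$, we therefore have $\mathbb E[Y_t\mid\mathcal F_s]=(h_t/h_s)Y_s$ for $s\le t<1$. So $Y$ is not a martingale unless $v=0$, and that argument establishes only mean-square convergence. Proposition 1 shows that the a.s. statement in [2] is nevertheless correct.

### C. Self-exciting Bridge

Now assume $M_1,M_2<\infty$, fix $p\ge0$, and set $R:=r-pM_1$ and $m:=M_1+pM_2/2$. In this subsection, $A_t$ and $B_t$ are given by (2) with $(r,M_1)$ replaced by $(R,m)$, so that $\theta=R(1-t)$. For $R=0$ we use the limiting values $A_t=1/(1-t)$ and $B_t=m-\hat x/(1-t)$.

Let $M$ be a Poisson random measure with compensator $v(dz)\,dw\,dt$. The SE bridge solves

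$$dX_t^*=\big(-(\rho+A_t)X_t^*-B_t\big)\,dt+dJ_t,\qquad X_0^*=x_0, \tag{8}$$

$$J_t:=\int_0^t\!\int_0^\infty\!\int_0^{\max\{1+pX^*_{s-},0\}}z\,M(dz,dw,ds). \tag{9}$$

Equation (39) of [2] has $\rho=R$, whereas inserting the feedback into the controlled equation (37) of [2] gives $\rho=r$. We allow any $\rho\ge R$, which covers both.

**Proposition 3** *For every $p\ge0$, any adapted càdlàg solution of (8)–(9) on $[0,1)$ satisfies $X_t^*\to\hat x$ a.s. and in $L^1$ as $t\to1-$.*

**Proof**

Put $h_t:=e^{-(\rho-R)t}\sinh(R(1-t))/R$, read as $e^{-\rho t}(1-t)$ if $R=0$. Whatever the sign of $R$, this function is positive on $[0,1)$, decreases to $0$, and satisfies $-h_t'/h_t=\rho+A_t$. The first fraction in (4) equals $\tanh(\theta/2)$, so

$$g_t:=(\rho+A_t)\hat x+B_t=(\rho-R)\hat x+m+(R\hat x-m)\tanh(\theta/2).$$

Thus $c:=\sup_{t<1}|g_t|$ is finite, and (5) and the first inequality of (6) hold with $J$ in place of $L$. It suffices to show that $\mathbb E[J_{1-}]<\infty$. The two dominated convergence arguments then apply with $J_{1-}$ in place of $L_1$.

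We use the standard localization and Gronwall argument. With $\kappa:=1+p(|\hat x|+|Z_0|+c)$, the first inequality of (6) gives

$$\max\{1+pX_{s-}^*,0\}\le\kappa+pJ_{s-}.$$

Let $\tau_n:=\inf\{t<1:J_t\ge n\}\wedge1$ and $f_n(t):=\mathbb E[J_{t\wedge\tau_n}]$ for $t<1$. The compensation formula yields

$$f_n(t)\le M_1\,\mathbb E\int_0^{t\wedge\tau_n}(\kappa+pJ_{s-})\,ds\le M_1\kappa+pM_1\int_0^tf_n(s)\,ds .$$

The middle expression is at most $M_1(\kappa+pn)$, so $f_n$ is bounded. Gronwall's inequality gives $f_n(t)\le M_1\kappa e^{pM_1}$. Letting $n\to\infty$ and then $t\to1-$, we obtain $\mathbb E[J_{1-}]\le M_1\kappa e^{pM_1}$ by monotone convergence. □

**Remark 3** Proposition 3 does not require $1+pX_t^*$ to stay nonnegative. That condition bears on whether the feedback is exactly energy-optimal [2, Remark 3], a question we do not address.

## IV. Conclusion

The terminal condition of the jump OU bridge follows from the single identity (5) and dominated convergence. The same identity handles the SE bridge once its total jump mass is shown to be integrable. The simplification comes from the finite variation of the noise, which is part of the model in [2]. For noise of infinite variation, such as Brownian motion, the integral in (5) is no longer taken against a finite measure, and methods such as those of [3]–[6] remain appropriate.
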